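\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\mbR}{\mathbb{R}}
\newcommand{\mbE}{\mathbb{E}}
\newcommand{\mbP}{\mathbb{P}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcS}{\mathcal{S}}
\newcommand{\mcT}{\mathcal{T}}
\newcommand{\OT}{\mathsf{OT}}
\newcommand{\Wass}{\mathsf{W}}
\newcommand{\Ent}{\mathsf{H}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Tr}{Tr}

\title{Information-Theoretically Optimal Adversarial Attacks\\ on Noisy and Redundant Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study an attacker who perturbs data, within a distortion budget, so as to minimize its mutual information with a label. Yi, Mudumbai and Xu solved this problem for one noisy Gaussian scalar and for noiseless Gaussian projections. We first solve it for every jointly Gaussian pair of vectors. The solution obeys a matrix water-filling law, and under nondegenerate noise it is unique and erases no visible feature of the label. We then drop the Gaussian assumption. For $n$ conditionally independent copies of the data, the optimal tradeoff converges to a distortion-rate function on the space of probability measures. For $K$ labels and bounded costs, the worst-case error of this limit has exact order $\sqrt{(K/n)\log(n/K)}$, whatever the dimension of the data. For additive noise we also find the exact $n^{-1/2}$ correction. Under a connectivity condition on the support of the noise, it depends on the noise only through its covariance.
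\end{abstract}

\section{Introduction}

Small perturbations of the input can change the decisions of a trained classifier \cite{szegedy}. To separate the weakness of a particular classifier from that of the decision problem itself, Yi, Mudumbai and Xu \cite{yi} asked how far a perturbation $E$ of limited size can reduce the mutual information $I(U;X+E)$ between a label $U$ and the attacked data. Their Theorem 3.1 treats a scalar Gaussian model $X=U+W$ and reduces it to an optimization over two variables. Their Theorem 3.2 solves the noiseless Gaussian model $X=HU$ by reverse water-filling. From the latter result and from simulations, they conclude that redundant observations make attacks harder. This leaves open the case of several noisy observations, and the value of redundancy outside the Gaussian model.

The same optimization is studied in privacy \cite{calmon} under the name of the full-data model \cite{basciftci}; see \cite{wang} for the connection with robust learning. Tripathy, Wang and Ishwar \cite{tripathy} give a closed form for Gaussian scalars. Their vector result, like the log-determinant program of Hayati, Murguia and van de Wouw \cite{hayati}, is stated for mechanisms that do not see the label. For finitely many labels, C.~A.~Garc\'ia Trillos and N.~Garc\'ia Trillos \cite{trillos} give dual and barycentric forms of the cross-entropy game. With $n$ copies, these remain problems on the $n$-fold product space. Liu et al.\ \cite{liu} use a transport budget, but draw a fresh label for every observation.

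For many observations of one label, Barni and Tondi \cite{barni} showed that optimal transport determines the distortion at which two sources become indistinguishable. Bassi, Skoglund and Piantanida \cite{bassi} and Nekouei et al.\ \cite{nekouei} construct mechanisms that hide the parameter of a sequence. The scheme of \cite{nekouei} is the closest to ours. It draws a random pseudo-parameter, transforms the data to match it, and is optimized within that architecture. We show that this idea, combined with optimal transport, is asymptotically optimal among all attacks, and we determine how much other attacks can gain over it.

Our contributions are the following.
\begin{itemize}
\item We solve the Gaussian problem $X=HU+W$ for every matrix $H$ and every noise covariance (Theorems \ref{thm:gauss} and \ref{thm:water}). This contains Theorems 3.1 and 3.2 of \cite{yi} and the scalar formula of \cite{tripathy}.
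\item For general labels and observation laws, we identify the optimal tradeoff in the limit of many copies (Theorem \ref{thm:limit}). For $K$ labels and bounded costs, we prove a dimension-free error bound and show that it is sharp in both $K$ and $n$, including its logarithm (Theorems \ref{thm:rate} and \ref{thm:sharp}).
\item For the model $X=U+W$ with non-Gaussian label and noise, we determine the second-order term exactly (Theorem \ref{thm:second}).
\end{itemize}

Section \ref{sec:form} formulates the problem. Section \ref{sec:gauss} treats Gaussian vectors, and Section \ref{sec:copies} treats redundant copies of general data. Section \ref{sec:examples} works out examples.

{\bf Notations:} Logarithms are natural. We write $\Ent$ for entropy, $h$ for differential entropy, $\KL$ for relative entropy, $\TV$ for total variation distance (with values in $[0,1]$), and $\Wass_p$ for the $p$-Wasserstein distance. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. For $X^n=(X_1,\dots,X_n)$, we put $\bar X=\frac1n\sum_jX_j$. All random variables take values in Polish spaces.

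\section{Problem Formulation}\label{sec:form}

Given the label $U=u$, let $X_1,\dots,X_n$ be independent with law $P_u$. An \emph{attack} is any conditional distribution of $Y^n$ given $(U,X^n)$. As in \cite{yi}, the attacker sees the label and may randomize. For a continuous cost $c(x,y)\ge0$ and $0\le R<\infty$, the budget per copy needed to bring the information down to $R$ is
\begin{equation}\label{eq:Dn}
D_n(R)=\inf\Big\{\frac1n\sum_{j=1}^n\mbE\,c(X_j,Y_j):\ I(U;Y^n)\le R\Big\}.
\end{equation}
For $n=1$, $Y=X+E$ and squared error, this is the inverse form of the problem in \cite{yi},
\begin{equation}\label{eq:Istar}
I^*(D)=\inf\{I(U;X+E):\ \mbE\|E\|^2\le D\}.
\end{equation}

Let $\OT(P,Q)$ be the minimum of $\mbE\,c(X,Y)$ over couplings of $P$ and $Q$. Define
\begin{equation}\label{eq:Dinf}
D_\infty(R)=\inf\{\mbE\,\OT(P_U,Q):\ Q\text{ is a random probability measure with }I(U;Q)\le R\}.
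\end{equation}
This is a distortion-rate function whose reproduction letters are distributions, as in \cite{kramer}.

\begin{lemma}\label{lem:upper}
For all $n$ and $R$, we have $D_n(R)\le D_\infty(R)$. Equality holds at $R=0$.
\end{lemma}

\begin{proof}
(of Lemma \ref{lem:upper}) Draw $Q$ given $U$, independently of $X^n$. Pass each $X_j$ independently through an optimal coupling of $P_U$ and $Q$. For continuous nonnegative costs, optimal couplings can be chosen measurably in their marginals \cite[Corollary 5.22]{villani}. Given $(U,Q)$, the output has law $Q^{\otimes n}$. Hence $I(U;Y^n)\le I(U;Q)$, and the cost is $\mbE\,\OT(P_U,Q)$.

Conversely, suppose $Y^n$ is independent of $U$. Let $J$ be an independent uniform index and let $Q$ be the law of $Y_J$. Given $U$, the pair $(X_J,Y_J)$ couples $P_U$ and $Q$, so the attack costs at least $D_\infty(0)$.
\end{proof}

The attack in this proof is the model randomization of \cite{nekouei}, with arbitrary target laws and optimal couplings. The value $D_\infty(0)$ is the barycenter cost familiar from fair regression \cite{chzhen}.

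\section{Adversarial Attacks on Gaussian Random Vectors}\label{sec:gauss}

In this section we solve \eqref{eq:Istar} for
\[
X=HU+\Sigma^{1/2}G,\qquad U\sim\mcN(0,I_m),\quad G\sim\mcN(0,I_d),
\]
where $U$ and $G$ are independent, $H\in\mbR^{d\times m}$ and $\Sigma\succeq0$. Every jointly Gaussian pair has this form after centering and whitening the label. We may let the attacker see $G$, since it can sample $G$ from its conditional law given $(U,X)$. If $D\ge\|H\|_F^2$, then $E=-HU$ gives $I^*(D)=0$.

\subsection{The Case of Arbitrary Covariance}

\begin{theorem}\label{thm:gauss}
Let $0<D<\|H\|_F^2$. For symmetric $B\succ0$ of size $m$ and $C\in\mbR^{d\times m}$, put $A=HB+\Sigma^{1/2}C$.
\begin{enumerate}
\item[(a)] $I^*(D)$ is the value of the convex program
\begin{equation}\label{eq:program}
\min_{B,C}\ -\log\det B\qquad{\rm s.t.}\quad B^2+C^TC\preceq I,\quad\|A\|_F^2\le D.
\end{equation}
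If $(B,C)$ is optimal and $G'\sim\mcN(0,I_m)$ is independent of $(U,G)$, then an optimal attack is
\begin{equation}\label{eq:attack}
E=-AZ,\qquad Z=BU+C^TG+(I-B^2-C^TC)^{1/2}G'.
\end{equation}
\item[(b)] A feasible pair is optimal if and only if $\|A\|_F^2=D$ and there are $\tau>0$ and $\Lambda\succeq0$ with
\begin{equation}\label{eq:kkt}
H^TA+B\Lambda=\tau B^{-1},\qquad\Sigma^{1/2}A+C\Lambda=0,\qquad(I-B^2-C^TC)\Lambda=0.
\end{equation}
In that case the matrix water-filling identity $A^TA+\Lambda=\tau I$ holds.
\item[(c)] If $\Sigma\succ0$, then the optimal pair is unique, and every optimal attack equals $-A(BU+C^TG)$ almost surely. Under this attack, $\mbE[v^TU\,|\,X+E]$ has positive variance whenever $Hv\ne0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(of Theorem \ref{thm:gauss}) (a) The minimum in \eqref{eq:program} is attained, because the feasible set is nonempty and bounded and the objective diverges as $B$ becomes singular.

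Take any admissible attack, with $Y=X+E$ and $I(U;Y)<\infty$. Let $B$ be the square root of the covariance of $U-\mbE[U|Y]$. As in \cite{yi,tripathy}, the maximum entropy property of the Gaussian law gives $I(U;Y)\ge-\log\det B$. In particular $B\succ0$. Put
\[
Z=B^{-1}(U-\mbE[U|Y]),\qquad C=\mbE[GZ^T].
\]
Then $\mbE[ZZ^T]=I$, $\mbE[UZ^T]=B$ and $\mbE[YZ^T]=0$. Thus $\mbE[EZ^T]=-\mbE[XZ^T]=-A$, and
\begin{equation}\label{eq:bessel}
{\rm Cov}(Z-BU-C^TG)=I-B^2-C^TC,\qquad\mbE\|E\|^2=\|A\|_F^2+\mbE\|E+AZ\|^2.
\end{equation}
So $(B,C)$ is feasible, which proves the lower bound.

Conversely, let $(B,C)$ be feasible and use \eqref{eq:attack}. Then $Z\sim\mcN(0,I)$ and $\mbE\|E\|^2=\|A\|_F^2$. Both $Y=X-AZ$ and $U-BZ$ are uncorrelated with $Z$, so they are jointly independent of $Z$. Therefore
\[
h(U|Y)\ge h(U\,|\,Y,U-BZ)=h(BZ)=h(U)+\log\det B.
\]

(b) The pair $(\epsilon I,0)$ is strictly feasible for small $\epsilon$, so the KKT conditions are necessary and sufficient \cite[Section 5.9]{boyd}. The multiplier of the budget constraint is positive. Otherwise the optimum would be $(I,0)$, which violates the budget. Hence $\|A\|_F^2=D$, and after scaling the Lagrangian is
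\[
-\tau\log\det B+\tfrac12(\|A\|_F^2-D)+\tfrac12\Tr\big[\Lambda(B^2+C^TC-I)\big].
\]
The remaining KKT conditions are the last two equations of \eqref{eq:kkt}, together with the condition that $S=H^TA+B\Lambda-\tau B^{-1}$ is skew-symmetric. Those two equations give
\[
BS=BS+C^T(\Sigma^{1/2}A+C\Lambda)=A^TA+\Lambda-\tau I.
\]
The right side is symmetric, so $BS+SB=0$. Since $B\succ0$, this forces $S=0$. We obtain both \eqref{eq:kkt} and the water-filling identity.

(c) Strict convexity of the objective makes $B$ unique. The optimal set is convex and $\|A\|_F^2=D$ on it, so $A$ is unique, and hence so is $C$. If $\Lambda v=0$, then $Av=0$ by \eqref{eq:kkt}, and $\tau v=0$ by the water-filling identity. Thus $\Lambda\succ0$ and $B^2+C^TC=I$. The pair constructed in (a) from an optimal attack is optimal, so \eqref{eq:bessel} gives $Z=BU+C^TG$ and $E=-AZ$ almost surely.

The covariance of $\mbE[U|Y]$ is $I-B^2=C^TC$. It remains to show that $\ker C=\ker H$. Let $O$ be the reflection that equals $-I$ on $\ker H$ and $I$ on its orthogonal complement. The pair $(OBO,CO)$ is also optimal, so $CO=C$ and $\ker H\subseteq\ker C$. By \eqref{eq:kkt}, $A$ and $C$ have equal rank. If $Av=0$, then $\Lambda v=\tau v$, hence $Cv=0$, hence $HBv=0$. So $\dim\ker C=\dim\ker A\le\dim\ker H$.
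\end{proof}

In view of \cite{hayati}, some log-determinant formulation is to be expected; the main content of Theorem \ref{thm:gauss} is the structure in (b) and (c). Without noise, reverse water-filling removes the weak components of the label entirely. Part (c) shows that with nondegenerate noise, the optimal attack removes no visible component until it can remove all of them.

\subsection{Explicit Water-Filling}

Suppose the columns $h_1,\dots,h_m$ of $H$ satisfy
\begin{equation}\label{eq:orth}
h_i^Tf(\Sigma)h_j=0\quad\text{for all }i\ne j\text{ and all functions }f.
\end{equation}
This holds for a scalar label with any noise covariance. After a rotation of $U$, it also holds whenever $\Sigma$ commutes with $HH^T$, and so for every $H$ when $\Sigma=\sigma^2I$. Define
\[
M_i(\lambda)=\lambda+\lambda h_i^T(\Sigma+\lambda I)^{-1}h_i,\qquad\text{so that}\qquad M_i'(\lambda)=1+h_i^T\Sigma(\Sigma+\lambda I)^{-2}h_i.
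\]
Here and below, expressions at $\lambda=0$ are limits from the right. The function $M_i$ is increasing and concave with $M_i'\ge1$, so $M_i/M_i'$ increases continuously and strictly to infinity. For $\tau>0$, let $\lambda_i(\tau)\ge0$ be the solution of $M_i(\lambda)/M_i'(\lambda)=\tau$, or $0$ if there is none.

\begin{theorem}\label{thm:water}
Assume \eqref{eq:orth} and $0<D<\|H\|_F^2$. There is $\tau>0$ such that the numbers $\lambda_i=\lambda_i(\tau)$ satisfy $\sum_i(\tau-\lambda_i)=D$, and then
\[
I^*(D)=\frac12\sum_{i=1}^m\log\frac{M_i(\lambda_i)}{\tau}.
\]
An optimal attack is \eqref{eq:attack}, where $B$ is diagonal with entries $b_i=\sqrt{\tau/M_i(\lambda_i)}$ and $C$ has columns $-b_i\Sigma^{1/2}(\Sigma+\lambda_iI)^{-1}h_i$.
\end{theorem}

\begin{proof}
(of Theorem \ref{thm:water}) Fix $\tau>0$ and put $\Lambda={\rm diag}(\lambda_i)$. We have $M_i(\lambda_i)\ge\tau M_i'(\lambda_i)>0$, with equality in the first inequality if $\lambda_i>0$. The columns of $A$ are $a_i=b_i\lambda_i(\Sigma+\lambda_iI)^{-1}h_i$, so $\Sigma^{1/2}A+C\Lambda=0$. By \eqref{eq:orth},
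\[
H^TA+B\Lambda={\rm diag}\big(b_iM_i(\lambda_i)\big)=\tau B^{-1},\qquad B^2+C^TC={\rm diag}\big(b_i^2M_i'(\lambda_i)\big)\preceq I.
\]
The $i$-th entry of the last diagonal matrix is $1$ when $\lambda_i>0$, so \eqref{eq:kkt} holds. Moreover
\[
\|a_i\|^2=b_i^2\big(M_i(\lambda_i)-\lambda_iM_i'(\lambda_i)\big)=\tau-\lambda_i.
\]
This is continuous in $\tau$ and tends to $0$ as $\tau\to0$. As $\tau\to\infty$, we have $\lambda_i\to\infty$, $b_i\to1$ and $a_i\to h_i$. So some $\tau$ gives $\|A\|_F^2=D$, and Theorem \ref{thm:gauss} applies.
\end{proof}

When $\Sigma=0$, we have $M_i(\lambda)=\lambda+\sigma_i^2$, where the $\sigma_i$ are the singular values of $H$. Then $\tau-\lambda_i=\min(\tau,\sigma_i^2)$, which is the allocation in \cite[Theorem 3.2]{yi}.

\section{Adversarial Attacks on Redundant Copies}\label{sec:copies}

We now return to \eqref{eq:Dn} for general distributions and prove converses to Lemma \ref{lem:upper}.

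\subsection{The Limit of Many Copies}

\begin{theorem}\label{thm:limit}
Let $c=\rho^p$, where $p\ge1$ and $\rho$ is a complete separable metric on the data space. Suppose $\mbE\rho(X_1,x_0)^p<\infty$ for some $x_0$. Let $\hat P_n$ be the empirical measure of $X^n$, and put $\epsilon_n=(\mbE\Wass_p(\hat P_n,P_U)^p)^{1/p}$. Then $\epsilon_n\to0$, and for all $R$,
\[
D_\infty(R)^{1/p}-\epsilon_n\le D_n(R)^{1/p}\le D_\infty(R)^{1/p}.
\]
If $U$ takes finitely many values and the laws $P_u$ are distinct, then $D_\infty(R)>0$ for all $R<\Ent(U)$.
\end{theorem}

\begin{proof}
(of Theorem \ref{thm:limit}) The upper bound is Lemma \ref{lem:upper}. Given an attack, let $Q$ be the empirical measure of $Y^n$. Then $I(U;Q)\le I(U;Y^n)$ and $\Wass_p(\hat P_n,Q)^p\le\frac1n\sum_jc(X_j,Y_j)$. The triangle and Minkowski inequalities give the lower bound.

Given $U$, almost surely $\hat P_n$ converges to $P_U$ weakly and in $p$-th moment, hence in $\Wass_p$ \cite[Theorem 6.9]{villani}. The variables $\Wass_p(\hat P_n,P_U)^p$ are dominated by $2^{p-1}\int\rho(x,x_0)^p\,d(\hat P_n+P_U)$, which is a uniformly integrable sequence. So $\epsilon_n\to0$.

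For the last claim, let $\delta=\min_{u\ne v}\Wass_p(P_u,P_v)$, and estimate $U$ by the label whose law is nearest to $Q$. The error probability is at most $(2/\delta)^p\,\mbE\Wass_p(P_U,Q)^p$. By Fano's inequality, $D_\infty(R)=0$ forces $R\ge\Ent(U)$.
\end{proof}

Theorem \ref{thm:limit} makes the benefit of redundancy precise. In a classification problem, removing any fixed amount of information takes a total budget $(1+o(1))\,nD_\infty(R)$, which is linear in the number of copies.

\subsection{The Case of Finitely Many Labels}

In high dimension $d$, the error $\epsilon_n$ typically decays only like $n^{-1/d}$. The next theorem removes the dimension. Its proof rounds the posterior, as is done in channel quantization \cite{tal}, and bounds the resulting selection bias by an entropy, in the spirit of \cite{russo}.

\begin{theorem}\label{thm:rate}
Suppose $U$ takes $K$ values and $0\le c\le1$. Then for all $n$ and $R$,
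\[
0\le D_\infty(R)-D_n(R)\le\sqrt{\frac{2K}{n}\log\Big(e+\frac{en}{K}\Big)}.
\]
\end{theorem}

\begin{proof}
(of Theorem \ref{thm:rate}) Put $\beta=(K/n)\log(e+en/K)$, and take an attack with $I(U;Y^n)\le R$. Let $\pi(u)=\mbP(U=u\,|\,Y^n)$, and let $T$ be the vector with entries $T_u=\lfloor n\pi(u)\rfloor$. Let $J$ be an independent uniform index, and put $Q=P_{Y_J|T}$. Since $Q$ is a function of $Y^n$, we have $I(U;Q)\le R$.

The entries of $T$ sum to at most $n$, so $T$ takes at most $\binom{n+K}{K}\le e^{n\beta}$ values. The $X_j$ are i.i.d.\ given $U$, and therefore
\[
I(X_J;T|U)\le\frac1n\sum_jI(X_j;T|U)\le\frac1nI(X^n;T|U)\le\frac{\Ent(T)}{n}\le\beta.
\]
Next put $q_T(u)=(T_u+1)/\sum_v(T_v+1)$. Then $q_T(u)\ge n\pi(u)/(n+K)$, so
\[
I(U;Y_J|T)\le I(U;Y^n|T)=\mbE\KL(\pi\|P_{U|T})\le\mbE\KL(\pi\|q_T)\le\log(1+K/n)\le\beta.
\]
Given $(U,T)$, the pair $(X_J,Y_J)$ couples $P_{X_J|U,T}$ and $P_{Y_J|U,T}$. Glue it to maximal couplings of these two laws with $P_U$ and $Q$, respectively. Since $0\le c\le1$,
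\[
\mbE\,\OT(P_U,Q)\le\mbE\,c(X_J,Y_J)+\mbE\TV(P_{X_J|U,T},P_U)+\mbE\TV(P_{Y_J|U,T},Q).
\]
By the Pinsker and Jensen inequalities, each of the last two terms is at most $\sqrt{\beta/2}$. Hence $D_\infty(R)\le D_n(R)+\sqrt{2\beta}$. The other inequality is Lemma \ref{lem:upper}.
\end{proof}

Thus the limit is accurate as soon as there are many more copies than classes. Over the class of bounded costs, the bound cannot be improved except in its constant.

\begin{theorem}\label{thm:sharp}
There are absolute constants $c_0,C_0>0$ with the following property. For all $K\ge2$ and $n\ge C_0K$, there are a model with at most $K$ labels, a continuous cost $0\le c\le1$ and a level $R$ such that
\[
D_\infty(R)-D_n(R)\ge c_0\sqrt{\frac Kn\log\frac nK}.
\]
\end{theorem}

\begin{proof}
(of Theorem \ref{thm:sharp}) \emph{The model.} Put $k=\lfloor K/2\rfloor$, $r=k/n$, $\eta=r^{1/3}$ and $\delta=\sqrt{48\eta}$. We take $r$ smaller than an absolute constant, and all implied constants are absolute.

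An $\ell_1$ ball of radius $k\delta$ in $\mbR^k$ has volume $(2k\delta)^k/k!\le(2e\delta)^k$. So there is a set $\mcT\subset[-\frac12,\frac12]^k$ of $N=\lceil(2e\delta)^{-k}\rceil$ points at pairwise $\ell_1$ distance at least $k\delta$. Note that
\begin{equation}\label{eq:logN}
(\log N)/n\asymp r\log(1/r).
\end{equation}
The labels are the pairs $u=(i,s)$ with $1\le i\le k$ and $s=\pm1$. For $t\in\mcT$, put
\[
\pi_t(u)=\frac{1+st_i}{2k},\qquad w(u,t)=s-t_i.
\]
Then $\|\pi_t-\pi_{t'}\|_1\ge\delta$ for $t\ne t'$. Also $|w|\le\frac32$ and $\sum_u\pi_t(u)w(u,t)=0$. The prior is $p=\frac1N\sum_t\pi_t$, so $\frac13\le\pi_t/p\le3$.

Given the label $u$, an observation is $x=(u,g)$, where $g$ is standard Gaussian in $\mbR^{\mcT}$. An output is a pair $y=(t,z)\in\mcT\times\mbR^{\mcT}$. Put $\Delta=\sin g-\sin z$, coordinatewise, and $\xi=(\|\Delta\|_\infty-\eta)_+$. The cost is
\[
c(x,y)=-\log\frac{\pi_t(u)}{p(u)}+w(u,t)\Delta_t+6\xi.
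\]
We have $|c|\le17$. It suffices to prove the bound for this cost, since replacing it by $(c+17)/34$ divides the gap by $34$.

\emph{Lower bound on $D_\infty$.} Fix a law $\pi$ on the labels and a law $Q$ on the outputs. Draw $U\sim\pi$, and then draw $(x,y)$ from an optimal coupling of $P_U$ and $Q$. Each of $g$ and $(t,z)$, taken alone, is independent of $U$. Hence
\begin{equation}\label{eq:lagr}
\KL(\pi\|p)+\sum_u\pi(u)\OT(P_u,Q)=\mbE\KL(\pi\|\pi_t)+\mbE[w(U,t)\Delta_t]+6\mbE\xi.
\end{equation}
Let $t^*\in\mcT$ minimize $\|\pi-\pi_t\|_1$, and let $v\le2$ be the minimum. For $t\ne t^*$, we have $\|\pi-\pi_t\|_1\ge\delta/2$. Pinsker's inequality and the bound $\|\Delta\|_\infty\le\eta+\xi$ give
\begin{align*}
\KL(\pi\|\pi_t)&\ge v^2/4+3\eta\,\mathbf 1\{t\ne t^*\},\\
w(U,t)\Delta_t&\ge w(U,t^*)\Delta_{t^*}-3\eta\,\mathbf 1\{t\ne t^*\}-3\xi.
\end{align*}
Moreover $|\mbE w(U,t^*)|\le\frac32v$. Applying the independence above to the two terms of $\Delta_{t^*}$, we get
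\[
\mbE[w(U,t^*)\Delta_{t^*}]=\mbE w(U,t^*)\,\mbE\Delta_{t^*}\ge-\tfrac32v\eta-3\mbE\xi.
\]
So \eqref{eq:lagr} is at least $v^2/4-\frac32v\eta\ge-\frac94\eta^2$. For a random measure $Q$, apply this with $\pi=P_{U|Q}$ and average. We obtain
\begin{equation}\label{eq:Dinflow}
D_\infty(R)\ge-R-\tfrac94\eta^2\qquad\text{for all }R.
\end{equation}

\emph{An attack on $n$ copies.} Given $U=u=(i,s)$, choose $T\in\mcT$ as follows. With probability $\frac13$, let $T$ minimize $s\bar g_t$; this minimizer is uniform on $\mcT$. Otherwise, draw $T$ independently of $g^n$ with probabilities $\frac{3}{2N}\big(\pi_t(u)/p(u)-\frac13\big)$. Then $\mbP(U=u,T=t)=\pi_t(u)/N$. Output $Y_j=(T,g_j-\bar g)$. The Gaussian residuals $(g_j-\bar g)_j$ are independent of $(U,T,\bar g)$, so
\[
I(U;Y^n)=I(U;T)=\mbE\log\frac{\pi_T(U)}{p(U)}=:R.
\]
For each copy, $\|\Delta\|_\infty\le\|\bar g\|_\infty$, and $\mbE[\Delta_T\,|\,U,T,\bar g]=\gamma\sin\bar g_T$ with $\gamma=e^{-(1-1/n)/2}\in[\frac12,1]$.

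Write $w(U,T)\bar g_T=(1-sT_i)\,s\bar g_T$, where $1-sT_i\ge\frac12$. On the second branch this has mean zero. On the first branch, the minimizer is independent of the minimum value, by exchangeability. Hence $\mbE[w(U,T)\bar g_T]\le-\frac16\mbE\max_t\bar g_t$. Using $|\sin a-a|\le a^2$ and $(a-\eta)_+\le a^2/\eta$, we find
\[
D_n(R)\le-R-\frac1{12}\mbE\max_t\bar g_t+\Big(\frac32+\frac6\eta\Big)\mbE\|\bar g\|_\infty^2.
\]
For $N\ge2$ independent $\mcN(0,1/n)$ variables, the standard estimates are $\mbE\max_t\bar g_t\gtrsim\sqrt{(\log N)/n}$ and $\mbE\|\bar g\|_\infty^2\lesssim(\log N)/n$. Together with \eqref{eq:logN} and \eqref{eq:Dinflow}, they give
\[
D_\infty(R)-D_n(R)\ge c_1\sqrt{r\log(1/r)}-O\big(r^{2/3}\log(1/r)\big)
\]
with $c_1>0$ absolute. The first term dominates when $r$ is small.
\end{proof}

The cost in Theorem \ref{thm:sharp} is specially constructed, and the model depends on $n$. We do not know whether the logarithm is needed for squared error.

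\subsection{The Case of Additive Noise}

Let $c(x,y)=\|x-y\|^2$ and $X_j=U+W_j$ in $\mbR^d$. The label has any law with $\mbE\|U\|^2<\infty$. The $W_j$ are i.i.d.\ and independent of $U$, with law $P$, mean zero and covariance $\Sigma$. Shannon's distortion-rate function of the label is
\[
D_U(R)=\min\{\mbE\|U-V\|^2:\ I(U;V)\le R\}.
\]
The minimum is attained, by tightness and lower semicontinuity of mutual information under weak convergence. Every minimizer has $\mbE V=\mbE U$. Define
\begin{equation}\label{eq:kappa}
\kappa(R)=\sup\{\mbE\langle G,V\rangle:\ (U,V)\text{ attains }D_U(R),\ G\sim\mcN(0,\Sigma)\text{ is independent of }U\},
\end{equation}
where the supremum is over joint laws of $(U,G,V)$.

We say that $P$ satisfies the \emph{chain condition} if, for all $a,b$ in its support and all $\theta>0$, there are points $a=x_0,x_1,\dots,x_k=b$ of the support with $\sum_i\|x_i-x_{i-1}\|^2<\theta$. Subdividing polygonal paths shows that this holds if the support is convex or is the closure of a connected open set. Gaussian, Laplace and uniform noise are examples.

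\begin{theorem}\label{thm:second}
For every noise law and all $n$ and $R$,
\begin{equation}\label{eq:sandwich}
\sqrt{D_U(R)}-\sqrt{\Tr\Sigma/n}\le\sqrt{D_n(R)}\le\sqrt{D_U(R)}.
\end{equation}
If $P$ satisfies the chain condition, then for every fixed $R$,
\begin{equation}\label{eq:second}
D_n(R)=D_U(R)-\frac{2\kappa(R)}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
\end{equation}
\end{theorem}

The attacker gains by correlating $V$ with the average noise $\bar W$, and must then hide $\bar W$. For Gaussian noise it suffices to subtract $\bar W$. For other noise laws, the residuals $W_j-\bar W$ reveal information about $\bar W$. The following lemma removes this information at negligible cost.

\begin{lemma}\label{lem:couple}
Suppose $P$ satisfies the chain condition, and let $\epsilon>0$. For all large $n$, there are jointly distributed $G\sim\mcN(0,\Sigma)$, $W^n\sim P^{\otimes n}$ and $\tilde W^n$ such that $\tilde W^n$ is independent of $G$ and
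\[
\mbE\|\sqrt n\,\bar W-G\|^2\le9\epsilon^2,\qquad\sum_{j=1}^n\mbE\|W_j-\tilde W_j\|^2\le\epsilon\sqrt n.
\]
\end{lemma}

\begin{proof}
(of Lemma \ref{lem:couple}) Choose a finite Borel partition $A_1,\dots,A_L$ of $\mbR^d$, with all $p_l=P(A_l)>0$, such that the conditional mean $f(W_1)$ of $W_1$ given its cell satisfies $\mbE\|W_1-f(W_1)\|^2\le\epsilon^2$. Implied constants below depend only on $P$ and this partition.

Let $\xi_{l,i}\sim P(\cdot|A_l)$, for $l\le L$ and $i\ge1$, be independent. Let $N=(N_l)$ be an independent multinomial vector with $n$ trials and probabilities $(p_l)$. Fix nonnegative integers $n_l$ with sum $n$ and $|n_l-np_l|\le1$. Consider the multisets
\[
\mcS=\{\xi_{l,i}:i\le N_l\},\qquad\tilde\mcS=\{\xi_{l,i}:i\le n_l\}.
\]
The first is distributed as an unordered i.i.d.\ sample from $P$. The second is independent of $N$.

The sum $n^{-1/2}\sum_{x\in\mcS}f(x)$ is a function of $N$. By the central limit theorem, it converges in $\Wass_2$ to $\mcN(0,\Sigma_f)$, where $\Sigma-\Sigma_f\succeq0$ has trace at most $\epsilon^2$. So for large $n$ we can construct $G\sim\mcN(0,\Sigma)$, from $N$ and fresh randomness, within $L^2$ distance $2\epsilon$ of this sum.

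Match $\mcS$ to $\tilde\mcS$ so as to minimize the sum $\Gamma$ of squared distances. List the matched pairs in uniformly random order as $(W_j,\tilde W_j)$. Then $W^n\sim P^{\otimes n}$. Given $N$, $G$ and all the $\xi_{l,i}$, the sequence $\tilde W^n$ is a uniform ordering of $\tilde\mcS$, so it is independent of $G$. The first inequality of the lemma follows from the triangle inequality in $L^2$. It remains to prove that $\mbE\Gamma=o(\sqrt n)$.

Call $\xi_{l,i}$ \emph{common} if $i\le\min(N_l,n_l)$. Each multiset has $M=\sum_l(N_l-n_l)_+$ other points, and $\mbE M^2=O(n)$. Group these into $M$ \emph{leftover pairs} $(a,b)\in\mcS\times\tilde\mcS$, by a rule that depends only on $N$. Given $N$, the leftover pairs are independent of the common points, and each has law at most $(\min_lp_l)^{-2}P\otimes P$. The \emph{direct matching} fixes every common point and sends each $a$ to its $b$. We improve it by rerouting.

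Fix $\theta>0$ and a countable dense subset $\{q_1,q_2,\dots\}$ of the support. Call $(a,b)$ \emph{$\ell$-good} if some chain $a,x_1,\dots,x_k,b$, with distinct $x_i\in\{q_1,\dots,q_\ell\}$, has sum of squared steps less than $\theta$. Every pair in the support is $\ell$-good for all large $\ell$: take a chain from the chain condition, move its interior points slightly, and delete loops. By dominated convergence, we can fix $\ell$ such that the integral of $\|a-b\|^2$ over the pairs that are not $\ell$-good is at most $\theta$ under $P\otimes P$.

Choose disjoint balls about $q_1,\dots,q_\ell$ of radius $\zeta>0$, where $4(\ell+1)\zeta^2\le\theta$. Let $\Omega$ be the event that each ball contains at least $M$ common points. Each ball has positive probability and $M/n\to0$ in probability, so $\mbP(\Omega)\to1$.

On $\Omega$, treat each good leftover pair as follows. Replace every $x_i$ in its chain by a common point $x_i'$ in the ball about $x_i$, never using a common point twice. Then match
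\[
a\mapsto x_1',\quad x_1'\mapsto x_2',\quad\dots,\quad x_k'\mapsto b.
\]
Match all other points directly. The result is a bijection from $\mcS$ to $\tilde\mcS$, and each rerouted pair costs at most $(\sqrt\theta+2\zeta\sqrt{\ell+1})^2\le4\theta$. Off $\Omega$, use the direct matching. Since $\Omega$ is determined by $N$ and the common points,
\[
\mbE\Gamma\le4\theta\,\mbE M+O(\theta\,\mbE M)+O\big(\mbE[M\mathbf 1_{\Omega^c}]\big)=O(\theta\sqrt n)+o(\sqrt n),
\]
where the last step uses the Cauchy--Schwarz inequality. As $\theta$ is arbitrary, $\mbE\Gamma=o(\sqrt n)$.
\end{proof}

\begin{proof}
(of Theorem \ref{thm:second}) Let $(U,V)$ attain $D_U(R)$ and be independent of $W^n$. The attack $Y_j=V+W_j$ proves the upper bound in \eqref{eq:sandwich}. For any attack admissible in \eqref{eq:Dn}, we have $I(U;\bar Y)\le R$, and Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\frac1n\sum_j\mbE\|X_j-Y_j\|^2\ge\mbE\|U-\bar Y+\bar W\|^2.
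\end{equation}
Minkowski's inequality now gives the lower bound in \eqref{eq:sandwich}.

\emph{Lower bound in \eqref{eq:second}.} For each $n$, choose an admissible attack of cost at most $D_n(R)+1/n$. Put $V_n=\bar Y$ and $G_n=\sqrt n\,\bar W$. Since $\mbE\langle U,G_n\rangle=0$, expanding \eqref{eq:jensen} gives
\[
D_n(R)+1/n\ge D_U(R)-2n^{-1/2}\,\mbE\langle G_n,V_n\rangle.
\]
By \eqref{eq:jensen} and \eqref{eq:sandwich}, we also have $\mbE\|U-V_n\|^2\to D_U(R)$. Pass to a subsequence along which $\mbE\langle G_n,V_n\rangle$ tends to its upper limit and $(U,G_n,V_n)$ converges in law to some $(U,G,V)$. Then $G\sim\mcN(0,\Sigma)$ is independent of $U$. By lower semicontinuity, $(U,V)$ attains $D_U(R)$.

The variables $\|G_n\|^2$ converge in law to $\|G\|^2$ and have the same mean as it, so they are uniformly integrable. As $V_n$ is bounded in $L^2$, the products $\langle G_n,V_n\rangle$ are uniformly integrable too. Hence $\limsup\mbE\langle G_n,V_n\rangle=\mbE\langle G,V\rangle\le\kappa(R)$.

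\emph{Upper bound in \eqref{eq:second}.} Fix $\epsilon>0$ and a triple $(U,G,V)$ admissible in \eqref{eq:kappa}. Attach $(W^n,\tilde W^n)$ from Lemma \ref{lem:couple} so that it is conditionally independent of $(U,V)$ given $G$. Since $G$ is independent of $U$, so is $W^n$. Thus $Y_j=V+\tilde W_j$ defines an attack on $X_j=U+W_j$. Since $\tilde W^n$ is independent of $G$, it is independent of $(U,V)$. Therefore $I(U;Y^n)\le I(U;V)\le R$.

We have $\mbE\langle U-V,\tilde W_j\rangle=0$ and $\mbE\langle U,W_j\rangle=0$. So the cost of this attack is
\[
D_U(R)-2\mbE\langle V,\bar W\rangle+\frac1n\sum_j\mbE\|W_j-\tilde W_j\|^2\le D_U(R)-\frac{2\mbE\langle G,V\rangle-6\epsilon(\mbE\|V\|^2)^{1/2}-\epsilon}{\sqrt n}.
\]
Let $n\to\infty$, then let $\epsilon\to0$, and finally take the supremum over the triple.
\end{proof}

Theorem \ref{thm:second} shows that, to first order, attacking many noisy copies costs as much per copy as attacking the clean label. The noise helps the attacker only at order $n^{-1/2}$. The theorem also covers $X_j=HU+W_j$, with $HU$ in place of $U$. Indeed, $I(U;Y^n)\ge I(HU;Y^n)$, with equality for attacks that use only $(HU,X^n)$.

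\section{Examples}\label{sec:examples}

In the first example, let $U\sim\mcN(0,a^2)$ and $W_j\sim\mcN(0,\sigma^2)$ be scalars. Apply Theorem \ref{thm:gauss}(a) with $H=a(1,\dots,1)^T$ and $\Sigma=\sigma^2I_n$. For a given scalar $B$, the smallest value of $\|A\|_F$ is $(a\sqrt nB-\sigma\sqrt{1-B^2})_+$. Hence
\begin{equation}\label{eq:scalar}
D_n(R)=\Big(ae^{-R}-\sigma\sqrt{(1-e^{-2R})/n}\Big)_+^2.
\end{equation}
At $n=1$, this solves the optimization in \cite[Theorem 3.1]{yi} and is equivalent to the scalar full-data formula of \cite{tripathy}.

In the second example, keep the Gaussian label, and let the noise be Laplace, uniform, or any other centered law of variance $\sigma^2$ whose support is an interval. The constant $\kappa(R)$ depends on the noise only through $\sigma$, so it can be read off from \eqref{eq:scalar}. Theorem \ref{thm:second} gives
\[
D_n(R)=a^2e^{-2R}-\frac{2a\sigma e^{-R}\sqrt{1-e^{-2R}}}{\sqrt n}+o\Big(\frac1{\sqrt n}\Big).
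\]

The third example shows that the chain condition cannot be dropped. Let $U=\pm1$ and $W_j=\pm2$ with equal probabilities, and let $0<R<\log2$. There is a $1$-Lipschitz function $\psi$ with $\psi(-3)=\psi(1)=-1$ and $\psi(-1)=\psi(3)=1$, so that $\psi(X_j)=U$. Every admissible attack satisfies
\[
\mbE(X_j-Y_j)^2\ge\mbE(U-\psi(Y_j))^2\ge D_U(R).
\]
Hence $D_n(R)=D_U(R)$ for all $n$. On the other hand, an optimal $V$ is not a function of $U$: such a function would be constant because $R<\log2$, whereas $D_U(R)<1$. Coupling $G$ monotonically with $V$ given $U$ then shows that $\kappa(R)>0$. So Gaussian noise of variance $4$ saves the attacker an amount of order $n^{-1/2}$ per copy, while binary noise of the same variance saves nothing.

\end{document}
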